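# Private Query Release without Interference via Nash Bargaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private dataset often serves several analysts, each entitled to part of one privacy budget. Pooling these entitlements improves accuracy, but an analyst may reasonably insist that nobody else's arrival should raise her error. This requirement, *non-interference*, was introduced by Pujol et al. (2021), and its cost in accuracy has been unknown. We determine that cost for linear queries under concentrated differential privacy. With $k$ analysts whose workloads are invariant under a group with $R$ orbits on the data domain, the worst-case loss is exactly a factor $\min\{k,R\}$. For unrestricted workloads, no policy therefore has a better guarantee than serving the analysts separately. For marginal queries, where $R=1$, nothing is lost: the Nash bargaining solution is both Pareto optimal and non-interfering. Its price of fairness for total error, about $\sqrt k/4$, is within an additive 1 of the best possible. Under pure differential privacy we obtain a loss of $O(R\log n)$ on a domain of size $n$, for any number of analysts.

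*Key words:* differential privacy; linear queries; fairness; Nash bargaining solution; proportional fairness

## 1. Introduction

Every answer released from a private dataset uses up some of its privacy budget. The theory of private query release mostly treats this budget as belonging to one analyst with one objective. This paper asks how it should be spent when it belongs to many. Two applications motivate the question.

**Census Tabulations:** A statistical agency publishes tables for redistricting, school funding and public health. The tables overlap, so a measurement made for one user helps the others. If the agency re-optimizes whenever a user is added, however, existing users can end up with worse tables, even when the newcomer brings additional budget.

**Synthetic Training Data:** A common way to build private synthetic data is to measure noisy marginals and fit a model to them. Teams that train different predictors need different marginals. A team deciding whether to join a common release will want to know that later members cannot dilute what it receives.

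### 1.1 Analysts, Budgets and Bargaining

Pujol et al. (2021) formalized these concerns. A policy has the *sharing incentive* if each analyst does at least as well as she would alone. It is *non-interfering* if adding an analyst, along with her budget, never raises anyone's error. They showed that minimizing total error fails these requirements, and met them by pooling the measurements that the analysts would have chosen separately. Their evidence on accuracy is experimental. This leaves a basic question: *can a non-interfering policy be efficient, and if not, how much must it lose?*

Our approach comes from Baek and Farias (2021), who study how groups in a bandit problem share the cost of exploration. They use information-theoretic constraints to describe the achievable profiles of regret, select a profile by Nash bargaining, and bound the resulting price of fairness. We carry out this program for privacy noise. Non-interference is not among Nash's axioms. Our main finding is that it follows from them here, because the matrix square root is operator monotone.

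### 1.2 Contributions

We measure the asymmetry of a class of workloads by the number $R$ of orbits of its symmetry group.

- *Non-Interference Has a Cost:* Every non-interfering policy, Gaussian or not, can be forced to give all of its analysts nearly $\min\{k,R\}$ times the error they need to have (Theorem 3).
- *Nash Solution:* A policy we call PF-Gauss is non-interfering and loses at most a factor $R$ (Theorem 5). When $R=1$, no coalition can improve on it with any Gaussian mechanism. A coalition with budget $\rho$ cannot improve on it by more than a factor $1+O(\rho)$ with any mechanism at all.
- *Online Arrivals:* PF-Gauss can serve analysts as they arrive, spending only the newcomer's budget each time, with no loss of accuracy (Corollary 7).
- *Price of Fairness:* When $R=1$ and budgets are equal, its total relative error is at most $(\sqrt k+1)^2/(4\sqrt k)$ times the minimum. No non-interfering policy guarantees less than $\lfloor\sqrt k\rfloor/4$ (Theorem 8).
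- *Pure Privacy:* In the original privacy model of Pujol et al., we give a non-interfering policy with loss $O(R\log n)$ and a lower bound of $\min\{k,R\}/16$ (Theorem 9).

### 1.3 Simple Instance

Parity queries on binary attributes are orthogonal, so the budget must be split among them. A parity that receives $p$ units has mean squared error $1/(2p)$ (Lemma 2). In both examples, every analyst has budget 1.

**Example 1 (Minimizing total error interferes).** Suppose $k$ analysts want the same parity, which then receives $k$ units. Now $k$ more arrive, each wanting a different parity. Total error is minimized by giving the first parity $2k/(1+\sqrt k)$ units. The original analysts see their error multiplied by $(1+\sqrt k)/2$, although the budget has doubled.

**Example 2 (Pooling is inefficient).** Each of $k$ analysts wants one common parity, and also her own parity, whose squared error has weight $1/k$. Alone, she would spend $1/(1+\sqrt k)$ on her own parity. Pooling these choices is non-interfering, but leaves every error above $1/(2\sqrt k)$. Spending $k/2$ on the common parity and $1/2$ on each of the others gives everyone error $2/k$.

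The better allocation in Example 2 is the Nash solution.

### 1.4 Related Literature

The closest work is that of Pujol et al. (2021), described above. Pujol et al. (2022) study an online variant in which individual queries arrive over time. To our knowledge, the efficiency attainable under non-interference has not previously been characterized, and no Pareto optimal non-interfering policy was known for marginals. Privacy *of* analysts (Hsu et al. 2013) and coalitions of data owners (Bassily et al. 2026) are different problems.

For a single objective, square-root designs are known to be optimal on symmetric workloads (Li and Miklau 2013), and Xiao et al. (2023) compute optimal Gaussian mechanisms for marginals. Our contribution is a choice of weights that makes these designs grow with the population. Lemma 1 adapts lower bounds of Nikolov and Tang (2024) and Edmonds et al. (2020). Nikolov et al. (2013) showed that pure privacy costs only logarithmic factors over Gaussian noise. Lemma 10 gives the covariance form of this fact that we need.

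In fair division, the connection between Nash welfare and stability against coalitions appears in Fain et al. (2016). Brandt et al. (2023) prove that the Nash rule is monotone in donors' contributions under Leontief utilities, a scalar relative of our result. Our impossibility proof is in the spirit of Immorlica et al. (2008), and the price of fairness is due to Bertsimas et al. (2011).

### 1.5 Roadmap of Paper

Section 2 sets up the model. Section 3 proves the lower bound. Section 4 constructs the Nash solution and bounds its price of fairness. Section 5 treats pure privacy, and Section 6 concludes. Two technical lemmas are proved in the appendices.

## 2. The Bargaining Framework for Private Query Release

### 2.1 Multi-Analyst Model

A dataset is a histogram $x\in\mathbb Z_{\ge0}^{\mathcal Z}$ on a domain $\mathcal Z$ of size $n$. Its neighbors are the histograms $x\pm\delta_z$, where $\delta_z$ is a standard basis vector. A mechanism $M$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(M(x)\|M(x'))\le\alpha\rho$ for all neighbors and all $\alpha>1$. These parameters add under composition (Bun and Steinke 2016).

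Analyst $i$ has a nonzero workload matrix $W_i$, whose rows are linear queries, and a budget $s_i>0$. A *population* $S$ is a finite set of analysts, with total budget $s(S)=\sum_{i\in S}s_i$. A *policy* assigns to each population an $s(S)$-zCDP mechanism, which outputs an answer $y_i$ for each member. The error of analyst $i$ is
$$E_i(S)=\sup_x \mathbb E\,\|y_i-W_ix\|_2^2 .$$

### 2.2 Background: Gaussian Mechanisms

A *design* is an $n\times n$ matrix $X\succeq0$. Its Gaussian mechanism releases $X^{1/2}x+N(0,I/2)$, which is $c(X)$-zCDP for $c(X)=\max_z X_{zz}$. Least squares gives analyst $i$ the error
$$e_i(X)=\frac12\sum_{w\text{ row of }W_i}\ \sup_v\,\big(2v^\top w-v^\top Xv\big).\tag{1}$$
The supremum equals $w^\top X^+w$ if $w$ is in the range of $X$, and is infinite otherwise. Here $X^+$ is the pseudoinverse.

By (1), $e_i$ is nonincreasing in the semidefinite order and $e_i(tX)=e_i(X)/t$. Substituting $v=tv_w$ and optimizing over $t$ shows that, for any vectors $v_w$,
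$$\Big(\sum_w v_w^\top w\Big)^2\Big/\big(2e_i(X)\big)\ \le\ \sum_w v_w^\top Xv_w .\tag{2}$$

Gaussian mechanisms describe nearly all achievable error profiles. Let $\psi(\rho)=(e^{2\rho}-1)/2=\rho+O(\rho^2)$. The following is proved in Appendix A.

**Lemma 1.** *Let a $\rho$-zCDP mechanism have errors $(E_i)$. For every $\rho'>\psi(\rho)$, there is a design $X$ with $c(X)\le\rho'$ and $e_i(X)\le E_i$ for all $i$.*

### 2.3 Fairness Framework

A policy is **non-interfering** if $E_i(S')\le E_i(S)$ whenever $i\in S\subseteq S'$. The sharing incentive is the case $S=\{i\}$. The **inefficiency** of a policy at $S$ is
$$\sup_{X:\,c(X)\le s(S)}\ \min_{i\in S}\ \frac{E_i(S)}{e_i(X)},$$
the largest factor by which a Gaussian mechanism could reduce every error at once.

We take an analyst's utility to be $1/e_i(X)$, her bargaining weight to be $s_i$, and the disagreement point to be no release. The weighted version of the bargaining solution of Nash (1950) then maximizes
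$$SW(X)=\sum_{i\in S}s_i\log\big(1/e_i(X)\big).$$

### 2.4 Examples of Symmetric Workloads

Fix a group $\Gamma$ of permutations of $\mathcal Z$, with $R$ orbits. A workload $W$ is *symmetric* if $W^\top W$ commutes with the permutation matrices of $\Gamma$. This holds whenever $\Gamma$ permutes the rows of $W$ up to sign. From now on, all workloads are symmetric. The trivial group allows arbitrary workloads.

**Marginals.** Let $\mathcal Z$ be a product of attribute sets, and let $\Gamma$ relabel the values of each attribute. Then $R=1$, and each analyst may request any weighted collection of marginal tables.

**Convolutions.** Let $\mathcal Z$ be a finite group acting on itself by translation. Then $R=1$, and each analyst may request all translates of any queries, such as cyclic moving averages.

**Regional parities.** Let $\mathcal Z=[R]\times\{0,1\}^d$ and $N=2^d$, and let $\Gamma$ flip bits. The orbits are the $R$ regions. For $r\in[R]$ and $h\in\{0,1\}^d$, the single query
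$$w_{r,h}(r',z)=\mathbf 1\{r'=r\}\,(-1)^{h\cdot z}$$
is symmetric. If it is answered with error $E$, we call $1/(2E)$ its *precision*.

**Lemma 2.** *The design $\sum_{r,h}p_{r,h}w_{r,h}w_{r,h}^\top$ has cost $\max_r\sum_hp_{r,h}$ and gives $w_{r,h}$ precision $p_{r,h}$. Conversely, the precisions of distinct parities in one region sum to at most $c(X)$ under any design $X$, and to at most $\psi(\rho)$ under any $\rho$-zCDP mechanism.*

*Proof.* The first claim holds because the queries are orthogonal, with entries $\pm1$ on their regions. For the converse, (2) with $v_w=w$ bounds the precision of $w$ by $w^\top Xw/N^2$. The vectors $w/\sqrt N$ are orthonormal and supported on $N$ cells, so $\sum_w w^\top Xw/N\le Nc(X)$. Lemma 1 extends the bound to all mechanisms. ∎

## 3. Fairness-Accuracy Trade-off

Analysts who study disjoint regions can each use the entire pooled budget. We show that a non-interfering policy must sometimes give up all of this benefit.

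**Theorem 3.** *Let $m=\min\{k,R\}$ and $\eta>0$, and take $d$ large enough in the regional parity model. Every non-interfering policy has inefficiency at least $m/(1+\eta)^2$ at some population of $m$ analysts.*

The obstacle is that a policy which is generous to one analyst must remain so after her region fills with competitors. To make this precise, introduce an analyst $(r,h)$ with query $w_{r,h}$ and budget $s$, for each $r\le m$ and each $h$. A *transversal* is a population with one analyst from each of these $m$ regions.

**Lemma 4.** *Let $N\ge mL$. Suppose a non-interfering policy is $\rho$-zCDP on every population of at most $L+m$ of these analysts. Then in some transversal, every analyst has precision at most $\psi(\rho)/L$.*

*Proof.* Call region $r$ *favored* in a transversal if its analyst has precision above $\psi(\rho)/L$. Fix $r$ and the analysts of the other $m-1$ regions. Suppose that $L$ choices of $h$ make $r$ favored. Form the population of these $L$ analysts and the $m-1$ fixed ones. It contains each of the $L$ transversals, so by non-interference each of the $L$ analysts still has precision above $\psi(\rho)/L$. This contradicts Lemma 2.

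In a uniformly random transversal, each region is therefore favored with probability at most $(L-1)/N<1/m$. By a union bound, some transversal has no favored region. ∎

*Proof of Theorem 3.* Choose $L$ with $L+m\le(1+\eta)L$, and $N\ge mL$. Choose $s$ so small that $\rho=(L+m)s$ satisfies $\psi(\rho)\le(1+\eta)\rho$. Lemma 4 gives a transversal in which every precision is at most $(1+\eta)^2s$. By Lemma 2, a design of cost $ms$ gives all of its analysts precision $ms$. ∎

Large populations are needed only for the sharp constant. Taking $L=m$ gives the bound $m/(2+2\eta)$, using non-interference among fewer than $2m$ analysts.

## 4. Nash Solution and Price of Fairness

We now construct a policy that matches Theorem 3, and then compare its total error with the minimum possible.

### 4.1 The Nash Solution: PF-Gauss

Let $D$ be the diagonal matrix whose entry at $z$ is the reciprocal of the size of the orbit of $z$. Every design satisfies
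$$\operatorname{tr}(DX)\le R\,c(X).\tag{3}$$
A design that commutes with $\Gamma$ has a constant diagonal on each orbit, so it also satisfies
$$c(X)\le \operatorname{tr}(DX).\tag{4}$$

Put $B_i=\frac12D^{1/2}W_i^\top W_iD^{1/2}$. For positive weights $\lambda=(\lambda_i)_{i\in S}$, define
$$Y(\lambda)=\Big(\sum_{i\in S}\lambda_iB_i\Big)^{1/2},\qquad X(\lambda)=D^{-1/2}Y(\lambda)D^{-1/2}.$$
The range of $Y(\lambda)$ contains that of each $B_i$. Substituting $v=D^{1/2}v'$ in (1) therefore gives
$$e_i(X(\lambda))=\operatorname{tr}\big(B_iY(\lambda)^+\big)\in(0,\infty).\tag{5}$$

The proportionally fair Gaussian policy, PF-Gauss, has two steps.

1. Find the fixed point $\lambda^S$ of the map $\Phi^S_i(\lambda)=s_i/e_i(X(\lambda))$.
2. Run the Gaussian mechanism with design $X^S=X(\lambda^S)$.

Write $e_i^S=e_i(X^S)$.

**Theorem 5.** *The fixed point exists and is unique, and the following hold.*

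*(a) Privacy: $c(X^S)\le\operatorname{tr}(DX^S)=s(S)$.*

*(b) Non-interference: if $S\subseteq S'$, then $X^S\preceq X^{S'}$.*

*(c) Proportional fairness: for every design $X'$, and every $\rho$-zCDP mechanism with errors $(E_i')$,*
$$\sum_{i\in S}s_i\frac{e_i^S}{e_i(X')}\le R\,c(X'),\qquad \sum_{i\in S}s_i\frac{e_i^S}{E_i'}\le R\,\psi(\rho).$$

Part (c) bounds the inefficiency by $R$. When $R=1$, it has three further consequences.

- By Jensen's inequality, $X^S$ maximizes $SW$ over all designs of cost at most $s(S)$. It is thus the Nash solution.
- No coalition $T\subseteq S$ has a design of cost $s(T)$ that is as good for all its members and better for one. In particular, $X^S$ is Pareto optimal, and $e_i^{\{i\}}$ is the best Gaussian error that $i$ can obtain alone.
- A coalition with budget $\rho$ cannot reduce all its errors by more than the factor $\psi(\rho)/\rho$, even with a biased or data-dependent mechanism.

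*Proof.* We use Löwner's theorem that $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$ (Bhatia 1997, Chapter V).

*Fixed point.* If $\lambda\le\lambda'$ coordinatewise, then $X(\lambda)\preceq X(\lambda')$, and hence $\Phi^S(\lambda)\le\Phi^S(\lambda')$. Also, $\Phi^S(t\lambda)=\sqrt t\,\Phi^S(\lambda)$. As in Thompson (1963), these two properties give
$$\|\log\Phi^S(\lambda)-\log\Phi^S(\lambda')\|_\infty\le\tfrac12\|\log\lambda-\log\lambda'\|_\infty .$$
By Banach's theorem there is a unique fixed point, and iteration converges to it from any positive start. Write $Y=Y(\lambda^S)$.

*(a)* By (5) and the fixed point equation,
$$\operatorname{tr}(DX^S)=\operatorname{tr}Y=\operatorname{tr}(Y^2Y^+)=\sum_i\lambda_i^Se_i^S=s(S).$$
The matrices $D$ and $B_i$ commute with $\Gamma$, so $Y$ and $X^S$ do too. Now apply (4).

*(b)* Let $\mu$ be the restriction of $\lambda^{S'}$ to $S$. Dropping positive semidefinite terms and applying Löwner's theorem gives $X(\mu)\preceq X^{S'}$. Hence, for $i\in S$,
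$$\Phi^S_i(\mu)\le s_i/e_i^{S'}=\mu_i .$$
Since $\Phi^S$ is monotone, its iterates from $\mu$ decrease. They converge to $\lambda^S$, so $\lambda^S\le\mu$. Therefore $X^S\preceq X(\mu)\preceq X^{S'}$.

*(c)* Let $Y'=D^{1/2}X'D^{1/2}$. For each row $w$ of $W_i$, set $v_w=D^{1/2}Y^+D^{1/2}w$. Then
$$\sum_wv_w^\top w=2e_i^S,\qquad \sum_wv_w^\top X'v_w=2\operatorname{tr}(B_iY^+Y'Y^+).$$
Inequality (2) gives $(e_i^S)^2/e_i(X')\le\operatorname{tr}(B_iY^+Y'Y^+)$. Multiply by $\lambda_i^S=s_i/e_i^S$ and sum over $i$:
$$\sum_is_i\frac{e_i^S}{e_i(X')}\le\operatorname{tr}(Y^+Y^2Y^+Y')\le\operatorname{tr}Y'=\operatorname{tr}(DX').$$
The second inequality holds because $Y^+Y^2Y^+$ is an orthogonal projection. The first claim now follows from (3), and the second from Lemma 1. ∎

Together with Theorem 3, this answers the question of Section 1.1.

**Corollary 6.** *For every group with $R$ orbits, some non-interfering policy has inefficiency at most $\min\{k,R\}$ on all populations of at most $k$ analysts. No smaller bound holds for all such groups.*

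*Proof.* Theorem 3 gives the lower bound, and PF-Gauss gives the upper bound $R$. For the upper bound $k$, use the sum of the analysts' optimal stand-alone designs. This sum has cost at most $s(S)$ and grows with the population. The analyst with the largest budget owns at least $s(S)/k$. By scaling, her error is within a factor $k$ of the best that any design of cost $s(S)$ could give her. ∎

Part (b) is stronger than non-interference, since it orders the designs themselves. As a result, measurements already made are never wasted.

**Corollary 7.** *Let analysts $1,2,\dots$ arrive in turn, with workloads fixed in advance but revealed only on arrival. One can make an $s_t$-zCDP release at each time $t$, after which every analyst $i\le t$ has error exactly $e_i^{\{1,\dots,t\}}$.*

*Proof.* Let $X_t=X^{\{1,\dots,t\}}$, $X_0=0$ and $\Delta_t=X_t-X_{t-1}$. By Theorem 5, $\Delta_t$ is a design that commutes with $\Gamma$, and $\operatorname{tr}(D\Delta_t)=s_t$. By (4), the release $y_t=\Delta_t^{1/2}x+N(0,I/2)$ is $s_t$-zCDP. The statistic $\sum_{u\le t}\Delta_u^{1/2}y_u$ has law $N(X_tx,X_t/2)$. Multiplying it by $W_iX_t^+$ gives an unbiased answer with error $e_i(X_t)$. ∎

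**Remark 1 (Computation for marginals).** Let attribute $a$ have $q_a$ values, and let analyst $i$ put weight $c_{iT}$ on the squared error of the marginal on attribute set $T$. The matrices $B_i$ share eigenspaces indexed by attribute sets $U$. These have dimension $m_U=\prod_{a\in U}(q_a-1)$ and eigenvalue $b_{iU}=\sum_{T\supseteq U}c_{iT}/(2\prod_{a\in T}q_a)$. Thus
$$e_i(X(\lambda))=\sum_{U:\,b_{iU}>0}\frac{m_U\,b_{iU}}{\sqrt{\sum_j\lambda_jb_{jU}}}.$$
An iteration of $\Phi^S$ visits only subsets of the requested marginals, and it halves the distance to $\log\lambda^S$.

**Remark 2 (Approximate symmetry).** Suppose $W_i^\top W_i\preceq\tilde W_i^\top\tilde W_i\preceq\kappa W_i^\top W_i$, where only the $\tilde W_i$ are symmetric. Run PF-Gauss on the $\tilde W_i$. By (b), non-interference holds exactly for the true workloads. By (c), the inefficiency is at most $\kappa R$.

### 4.2 Price of Fairness

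A Pareto optimal policy need not minimize total error. Let $R=1$, and let $k$ analysts have equal budgets. Measure each error relative to the analyst's stand-alone optimum, and define
$$\mathrm{PoF}(S)=\frac{\sum_iE_i(S)/e_i^{\{i\}}}{\min_{X:\,c(X)\le s(S)}\sum_ie_i(X)/e_i^{\{i\}}}.$$

**Theorem 8.** *PF-Gauss satisfies $\mathrm{PoF}(S)\le(\sqrt k+1)^2/(4\sqrt k)$. Conversely, let $\eta>0$ and take $d$ large enough in the parity model with $R=1$. Every non-interfering policy has $\mathrm{PoF}(S)\ge\lfloor\sqrt k\rfloor/(4+4\eta)$ at some population of $k$ analysts with equal budgets.*

*Proof.* Let $a_i^2=e_i^S/e_i^{\{i\}}$ and $\beta=k^{-1/2}$. Non-interference gives $a_i\le1$. Analyst $i$ could afford $X^S/k$ alone, so $a_i\ge\beta$.

Let $X$ be any design of cost at most $s(S)$, with total relative error $V$. Theorem 5(c) gives $\sum_ie_i^S/e_i(X)\le k$, so Cauchy–Schwarz gives $(\sum_ia_i)^2\le kV$. Summing $(a_i-\beta)(1-a_i)\ge0$ gives $\sum_ia_i^2+k\beta\le(1+\beta)\sum_ia_i$. By the AM–GM inequality,
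$$4k\beta\sum_ia_i^2\le(1+\beta)^2\Big(\sum_ia_i\Big)^2\le(1+\beta)^2kV,$$
which is the upper bound.

For the lower bound, let $\ell=\lfloor\sqrt k\rfloor$. Take $k-\ell$ analysts who want the parity $h=0$, and one analyst for each of the other $N-1$ parities, all with budget $s$. By Lemma 2, the latter analysts have average precision at most $\psi((k+N)s)/(N-1)$. This is at most $(1+\eta)s$ for large $N$ and small $s$.

Keep the $\ell$ of them with the lowest precision, together with the first $k-\ell$ analysts. Precision $p$ corresponds to relative error $s/p$. By convexity and non-interference, this population has total relative error at least $\ell/(1+\eta)$. On the other hand, give $ks/2$ to the common parity and $ks/(2\ell)$ to each of the others. The total relative error is then $2(k-\ell)/k+2\ell^2/k\le4$. ∎

## 5. Extension to Pure Differential Privacy

Now let budgets be shares of $\varepsilon$. A population with $\varepsilon=s(S)\le1$ must be served by an $\varepsilon$-DP mechanism, meaning that output probabilities on neighbors differ by a factor of at most $e^\varepsilon$. In this section, inefficiency is measured against *all* $\varepsilon$-DP mechanisms. Such mechanisms are $(\varepsilon^2/2)$-zCDP (Bun and Steinke 2016), and $\psi(\varepsilon^2/2)\le\varepsilon^2$.

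**Theorem 9.** *Under pure privacy, some non-interfering policy has inefficiency at most $32R\log(2n)$ at every population. In the regional parity model with $m\le R$ and $N\ge m^2$, every non-interfering policy has inefficiency at least $m/16$ at some population of $m$ analysts.*

Taking $m=R$ and $n\le2R^3$ shows that the upper bound is tight up to a logarithmic factor.

For comparison, let $R=1$ and let $k=n$ analysts with equal budgets want distinct parities. Pooling their stand-alone Laplace measurements gives each the error $2k^2/\varepsilon^2$, while a Laplace histogram gives $2k/\varepsilon^2$. Pooling thus loses a factor $k$ where Theorem 9 loses $O(\log k)$.

The proof replaces Gaussian noise by the following distribution, constructed in Appendix B.

**Lemma 10.** *Let $F$ be an $n\times n$ matrix whose columns have Euclidean norm at most 1, and let $\varepsilon\le1$. There is a centered noise vector $\xi$ with covariance $16\log(2n)\varepsilon^{-2}I$ such that $x\mapsto Fx+\xi$ is $\varepsilon$-DP.*

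*Proof of Theorem 9.* By Theorem 5(a), Lemma 10 applies to $F=(X^S/\varepsilon)^{1/2}$. Answer analyst $i$ with $W_iF^+(Fx+\xi)$. This answer is unbiased, and
$$E_i(S)=32\log(2n)\,e_i^S/\varepsilon .$$
As $S$ grows, $e_i^S$ cannot rise and $\varepsilon$ increases, so the policy is non-interfering. For any $\varepsilon$-DP mechanism with errors $(E_i')$, Theorem 5(c) gives
$$\sum_i\frac{s_i}{\varepsilon}\cdot\frac{E_i(S)}{E_i'}\le\frac{32\log(2n)}{\varepsilon^2}\cdot R\varepsilon^2 .$$
The weights $s_i/\varepsilon$ sum to one, which proves the upper bound.

For the lower bound, apply Lemma 4 with $L=m$, $s=1/(2m)$ and $\rho=1/2$. Since $\psi(1/2)\le1$, some transversal has every precision at most $1/m$, and hence every error at least $m/2$. Its queries have disjoint supports, so their joint $\ell_1$ sensitivity is 1. With the transversal's budget $\varepsilon=1/2$, the Laplace mechanism gives each of them error 8. ∎

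## 6. Discussion and Conclusion

### 6.1 Alternative Fairness Notions

**The welfare function.** Suppose a non-interfering Gaussian policy minimizes $\sum_is_if(e_i)$, for a differentiable and strictly increasing $f$. Consider two analysts with distinct, arbitrarily scaled parities in one region. Non-interference and Lemma 2 force each parity to receive exactly its owner's budget. The first-order condition then reads $e_1f'(e_1)=e_2f'(e_2)$, for all $e_1,e_2>0$. So $f$ must be logarithmic, and Nash welfare is the only choice of this form.

**The disagreement point.** Baek and Farias bargain over gains relative to acting alone. That choice would interfere here. Let two analysts share a parity and a third want another, all with budget 1. Maximizing $2\log(p_0-1)+\log(p_1-1)$ subject to $p_0+p_1=3$ gives $p_0=5/3$, whereas the pair had $p_0=2$ before the third arrived. With no release as the disagreement point, the stand-alone guarantee follows from Theorem 5 instead.

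### 6.2 Conclusion and Future Directions

Under concentrated privacy, the worst-case cost of non-interference is exactly $\min\{k,R\}$, and for marginals the Nash solution removes it entirely. Three questions remain open.

1. Under pure privacy our bounds differ by a factor of order $\log n$. We do not know whether a constant is attainable for marginals.
2. Our errors are worst-case over datasets of every size. The trade-off may differ for small datasets, where data-dependent mechanisms have an advantage.
3. Our monotonicity proof uses total squared error, and does not cover analysts who care about their largest error.

## References

Baek J, Farias VF (2021) Fair exploration via axiomatic bargaining. arXiv:2106.02553.

Bassily R, Donahue K, Sen D, Zhao A, Ziani J (2026) Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357.

Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Operations Research* 59(1).

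Bhatia R (1997) *Matrix Analysis* (Springer).

Brandt F, Greger M, Segal-Halevi E, Suksompong W (2023) Balanced donor coordination. *EC*.

Bun M, Steinke T (2016) Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Edmonds A, Nikolov A, Ullman J (2020) The power of factorization mechanisms in local and central differential privacy. *STOC*.

Hsu J, Roth A, Ullman J (2013) Differential privacy for the analyst via private equilibrium computation. *STOC*.

Immorlica N, Mahdian M, Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms* 4(2).

Li C, Miklau G (2013) Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*.

Nash JF (1950) The bargaining problem. *Econometrica* 18(2).

Nikolov A, Talwar K, Zhang L (2013) The geometry of differential privacy: The sparse and approximate cases. *STOC*.

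Nikolov A, Tang H (2024) General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*.

Pujol D, Sun A, Fain B, Machanavajjhala A (2022) Multi-analyst differential privacy for online query answering. *PVLDB* 16(4).

Pujol D, Wu Y, Fain B, Machanavajjhala A (2021) Budget sharing for multi-analyst differential privacy. *PVLDB* 14(10).

Thompson AC (1963) On certain contraction mappings in a partially ordered vector space. *Proceedings of the AMS* 14.

Xiao Y, He G, Zhang D, Kifer D (2023) An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*.

## Appendix A: Proof of Lemma 1

Discard analysts with infinite error. Stack the remaining workloads into $W$ and their answers into $y$. Choose $q\in(0,1)$ with $e^{2\rho}/q-1\le2\rho'$, and let $\pi(x)=\prod_z(1-q)q^{x_z}$.

Let $P$ be the law of $(x,y)$ when $x\sim\pi$ and $y\sim M(x)$. Let $Q_z$ be the law of $(x+\delta_z,y)$ for the same draw. Put
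$$\Sigma=\mathbb E_P\big[(y-Wx)(y-Wx)^\top\big].$$
The diagonal block of $\Sigma$ belonging to analyst $i$ has trace at most $E_i$.

Privacy at order $\alpha=2$ gives
$$1+\chi^2(Q_z\|P)=\sum_x\frac{\pi(x)^2}{\pi(x+\delta_z)}\,e^{D_2(M(x)\|M(x+\delta_z))}\le \frac{e^{2\rho}}q .$$
For any vector $v$, the means of $v^\top(y-Wx)$ under $P$ and $Q_z$ differ by $v^\top W\delta_z$. By Cauchy–Schwarz,
$$(v^\top W\delta_z)^2\le\chi^2(Q_z\|P)\,v^\top\Sigma v\le2\rho'\,v^\top\Sigma v .$$
Hence every column $W\delta_z$ lies in the range of $\Sigma$ and satisfies $(W\delta_z)^\top\Sigma^+W\delta_z\le2\rho'$. The design $X=\frac12W^\top\Sigma^+W$ therefore has $c(X)\le\rho'$.

Finally, write a row of $W$ as $w=W^\top u$, with $u$ a standard basis vector. Since $Wv$ lies in the range of $\Sigma$, completing the square gives
$$2v^\top w-v^\top Xv=2u^\top Wv-\tfrac12(Wv)^\top\Sigma^+Wv\le2u^\top\Sigma u .$$
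Summing over the rows of $W_i$ in (1) gives $e_i(X)\le E_i$. ∎

## Appendix B: Proof of Lemma 10

Set $b=2\log(2n)$, $q=e^{-b}$, $\tau=2b/\varepsilon\ge1$ and $\sigma^2=2b/\varepsilon^2$. Let $g\sim N(0,\sigma^2I)$, with density $\varphi$. Independently, let $u\in\mathbb Z^n$ have law $\nu(u)\propto q^{\|u\|_1}$. The noise $\xi_0=g+\tau Fu$ is centered and has density
$$p(y)=\sum_u\nu(u)\,\varphi(y-\tau Fu).$$

*Privacy.* Let $f$ be a column of $F$ or its negative. Shifting one coordinate of $u$ by one shows that $p(y+\tau f)\le e^bp(y)$. The function
$$h(t)=\log p(y+tf)+\frac{t^2\|f\|^2}{2\sigma^2}$$
is the logarithm of a sum of exponentials of affine functions of $t$, so it is convex. Since $\tau\ge1$,
$$\log\frac{p(y+f)}{p(y)}\le h(1)-h(0)\le\frac{h(\tau)-h(0)}{\tau}\le\frac b\tau+\frac{\tau}{2\sigma^2}=\varepsilon .$$
Neighboring datasets shift $Fx$ by such a vector $f$, so $Fx+\xi_0$ is $\varepsilon$-DP.

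*Covariance.* The coordinates of $u$ are independent with variance $2q/(1-q)^2$, and $FF^\top\preceq nI$. Using $\tau^2=2b\sigma^2$,
$$\operatorname{Cov}(\xi_0)\preceq\sigma^2\Big(1+\frac{4bnq}{(1-q)^2}\Big)I\preceq4\sigma^2I .$$
The last step uses $4bnq=2\log(2n)/n\le2\log2$ and $q\le1/4$.

Obtain $\xi$ by adding to $\xi_0$ an independent centered Gaussian with covariance $4\sigma^2I-\operatorname{Cov}(\xi_0)$. This is post-processing, so privacy is preserved, and $\operatorname{Cov}(\xi)=16\log(2n)\varepsilon^{-2}I$. ∎
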